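\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{Optimal Approximation of the Latent Dimension in Categorical Matrix Completion from Noisy Sequencing Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viral quasispecies reconstruction is a categorical matrix completion problem whose latent dimension, the number of strains, is unknown. For error-free contiguous reads, the smallest possible dimension can be found by bipartite matching. We determine, up to constant factors, how well it can be approximated in polynomial time when the reads contain errors. Let $k_\delta$ be the least number of strains that explain all but a $\delta$ fraction of the observed entries, and let $N$ be the size of the matrix. For contiguous reads of comparable lengths, and for paired-end reads with comparable mate and gap lengths, we give a randomized algorithm that returns
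\[
O\bigl(k_\delta\cdot\min\{\log(1/\delta),\ \log\log N\}\bigr)
\]
strains with error rate at most $(1+\varepsilon)\delta$. It runs in polynomial time however large $k_\delta$ is, and it assumes nothing about the errors or the strain frequencies. Under standard complexity assumptions, both terms of the minimum are optimal, already for binary contiguous reads of equal length.
\end{abstract}

\section{Introduction}\label{sec:intro}

Categorical matrix completion seeks a small set of patterns that explains a partially observed matrix of labels. Let $R$ be an $n\times m$ matrix over a finite alphabet $\Sigma$, observed on $\Omega\subseteq[n]\times[m]$. In quasispecies analysis the rows are aligned \emph{reads}, the columns are \emph{sites}, and a pattern $v\in\Sigma^m$ is a \emph{strain}. Write $\err_i(v)$ for the number of observed entries of read $i$ that differ from $v$. For a given latent dimension $k$, the standard model is minimum error correction (MEC):
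\begin{equation}\label{eq:mec}
\OPT_k:=\min_{V\subseteq\Sigma^m,\ 1\le |V|\le k}\ \Bigl\{\err(V):=\sum_{i=1}^n\min_{v\in V}\err_i(v)\Bigr\}.
\end{equation}
For a viral sample $k$ is unknown, while the error rate $\delta$ of the sequencer is roughly known. The categorical analogue of rank minimization is then
\begin{equation}\label{eq:dim}
k_\delta:=\min\bigl\{k\ge1\ \big|\ \OPT_k\le\delta|\Omega|\bigr\}.
\end{equation}
Some structure in $\Omega$ is needed. Given a graph, take a read for each vertex and a site for each edge, and let the two ends of an edge show different letters at its site. Then $k_0$ is the chromatic number, which is NP-hard to approximate within $n^{1-\varepsilon}$ \cite{Zuck}. Sequencing data do have structure: a read observes one interval of sites (it is \emph{gapless}) or two nearby intervals (it is \emph{paired-end}).

One line of research treats error-free reads. Eriksson et al.\ \cite{Erik} compute $k_0$ for gapless reads through Dilworth's theorem. They also report that, when errors remain, the computed number grows about linearly with the number of reads. With arbitrary pairing constraints, the underlying path cover problem is NP-complete even for three paths \cite{Beer}.

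A second line allows errors and fixes $k$. Gapless MEC is NP-hard for $k=2$ \cite{Cili}. For this $k$ and a binary alphabet, it has a logarithmic approximation \cite{Boni}, and Garg and M\"omke \cite{GM} gave a quasi-polynomial approximation scheme, together with a polynomial one when no read interval strictly contains another. Approximation schemes are also known for complete data \cite{OR} and for $k$-means with few missing entries per row \cite{Eiben,CO}. Their running times are exponential in $k$.

Practical methods have to handle errors and an unknown $k$ together. TenSQR \cite{Ahn} and the LCMC framework of Zhang and Lin \cite{ZL} do so by searching over $k$ and applying alternating minimization to \eqref{eq:mec}. Zhang and Lin identify noise, rare strains, the unknown dimension and scale as the main obstacles. Their analysis concerns convergence to a blockwise minimum for fixed $k$, and does not compare the returned dimension or error with the optimum. To our knowledge, no polynomial-time algorithm with such a guarantee was known for noisy reads and unbounded $k$, and no superconstant lower bound was known for gapless reads.

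This work resolves the question, up to constant factors, for a class of \emph{regular} patterns $\Omega$ (Definition~\ref{def:reg}). The class contains gapless reads of comparable lengths and paired-end reads with comparable mate and gap lengths. Put $N=\max\{nm,16\}$. The main contributions are the following.
\begin{itemize}[leftmargin=1.5em]
\item We give a randomized polynomial-time algorithm that reaches error rate $(1+\varepsilon)\delta$ with $O(k_\delta\min\{\log(1/\delta),\log\log N\})$ strains. For every $k$, it also reaches error $(1+\varepsilon)\OPT_k$ with $O(k\log\log N)$ strains (Theorem~\ref{thm:alg}).
\item We prove that both $\log(1/\delta)$ and $\log\log N$ are necessary, even for binary gapless reads of equal length and even if error rate $2\delta$ is allowed (Theorem~\ref{thm:hard}). For such reads the best achievable factor therefore diverges as $\delta\to0$, although it equals $1$ at $\delta=0$.
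\item We show that gapless MEC with $k$ in the input is hard to approximate within $N^{\Omega(1)}$, even with any constant multiple of $k$ strains. The known approximation schemes for $k=2$ thus have no counterpart that is polynomial in $k$.
\end{itemize}

Several ingredients come from earlier work. Rounding a median linear program with extra centers goes back to \cite{LV,Young}; see also \cite{MMSW}. We use approximate separation as in \cite{CV}. Our separation routine uses sampled consensus strings \cite{LMW}, and it adapts the geometric levels and the charge for disagreeing consecutive candidates from the revised version of \cite{GM}. Oversampling followed by repair is the method behind small $\varepsilon$-nets for boxes \cite{AES,Ezra}. The lower bound uses the set cover gadget of \cite{LY}, the symmetric coloring game of \cite{FHKS}, and a count over many levels in the spirit of \cite{PT}. In contrast to geometric covering problems with supplied candidates (see, e.g., \cite{EGR}), every string is an admissible strain here, so the reduction must also control recombinant strains.

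Section~\ref{sec:form} defines regular patterns. Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:app} applies the results to sequencing layouts, and Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:form}

\subsection{Notations}
Let $\Omega_i$ be the set of sites observed by read $i$; we assume that it is nonempty. For a set $J$ of sites, $\dist_J(u,v)$ is the number of $j\in J$ with $u(j)\ne v(j)$. For weights $(y_v)$ we write $y(A)=\sum_{v\in A}y_v$. Logarithms are to base $2$, and $\log(1/0)=\infty$. Ties in a plurality vote are broken by a fixed order on $\Sigma$.

\subsection{Regular observation patterns}

\begin{definition}\label{def:reg}
An instance is \emph{$d$-regular} if it comes with a partition of the sites into consecutive blocks such that each $\Omega_i$ lies within $d$ consecutive blocks and meets every block in a prefix or a suffix, possibly empty.
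\end{definition}

\begin{definition}
An instance is \emph{$d$-armed} if its sites are partitioned into $d$ ordered lists, called \emph{arms}, and each $\Omega_i$ is a union of prefixes of arms. Any union of prefixes of arms is called a \emph{cone}.
\end{definition}

\begin{proposition}\label{prop:pieces}
The reads of a $d$-regular instance can be split in polynomial time into $d$-armed pieces with the following properties.
\begin{enumerate}[(i)]
\item For every $k$, the values $\OPT_k$ of the pieces sum to at most $\OPT_k$ of the instance.
\item Solutions of the pieces with at most $K$ strains each can be merged into a solution with at most $d2^dK$ strains, whose error is at most the sum of their errors.
\end{enumerate}
\end{proposition}
\begin{proof}
For each read, note the first block $b$ that it meets. For each of the blocks $b,\dots,b+d-1$, record whether the read meets it in a prefix or a suffix, choosing ``prefix'' if both hold. Reads with the same $b$ and the same record form a piece. Its arms are these blocks, oriented according to the record.

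Restricting an optimal solution to each piece gives (i). Pieces with the same record and the same $b\bmod d$ use disjoint sites, so their $p$-th strains can be concatenated for each $p\le K$. This gives (ii).
\end{proof}

\section{A double-loop approximation algorithm}\label{sec:alg}

In this section $d$ and a rational $\varepsilon\in(0,1]$ are fixed, and implied constants may depend on them. The outer loop builds a pool of strains and a fractional solution on that pool. It repeatedly calls an inner loop, which extracts one strain. The fractional solution is then rounded. Algorithm~\ref{alg:main} lists the steps. Propositions~\ref{prop:outer}--\ref{prop:round} concern a single $d$-armed piece, but $N$ always refers to the whole instance.

\begin{algorithm}[H]
\caption{Completion with target dimension $k$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A $d$-regular instance and an integer $k\le n$.
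\STATE Split the reads into $d$-armed pieces (Proposition~\ref{prop:pieces}).
\FOR{each piece}
\STATE Build a pool $W$ by calls to the inner loop, and solve \eqref{eq:lp} (Propositions~\ref{prop:outer} and \ref{prop:inner}).
\STATE Round the fractional solution (Proposition~\ref{prop:round}).
\ENDFOR
\ENSURE The merged solution of the pieces.
\end{algorithmic}
\end{algorithm}

\subsection{Outer loop: A fractional set of strains}

For a nonempty pool $W\subseteq\Sigma^m$, consider the relaxation
\begin{equation}\label{eq:lp}\tag{LP}
\min\Bigl\{\sum_{i}\sum_{v\in W}x_{iv}\err_i(v)\ \Big|\ \sum_{v\in W}x_{iv}=1\ \ \forall i,\quad 0\le x_{iv}\le y_v,\quad y(W)\le k\Bigr\}.
\end{equation}
By duality, its value is the maximum of $\sum_i\alpha_i-k\lambda$ subject to
\begin{equation}\label{eq:dual}
\sum_{i\in S}\bigl(\alpha_i-\err_i(v)\bigr)\le\lambda\qquad\text{for all }S\subseteq[n],\ v\in W.
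\end{equation}
Given $\alpha\in\mathbb{Q}^n$, the inner loop will return a set $S\subseteq[n]$ and a strain $u$ such that
\begin{equation}\label{eq:oracle}
\sum_{i\in S}\bigl(\alpha_i-\err_i(u)\bigr)\ \ge\ \sum_{i\in S^*}\bigl(\alpha_i-(1+\varepsilon)\err_i(v)\bigr)
\qquad\text{for all }S^*\subseteq[n],\ v\in\Sigma^m.
\end{equation}

\begin{proposition}\label{prop:outer}
Given a polynomial-time routine satisfying \eqref{eq:oracle}, one can find in polynomial time a pool $W$ for which \eqref{eq:lp} has value at most $(1+\varepsilon)\OPT_k+\varepsilon/N$.
\end{proposition}
\begin{proof}
For each $\tau\in\{0,\dots,nm\}$, run the ellipsoid method on the system consisting of \eqref{eq:dual} for all $v\in\Sigma^m$ and
\begin{equation}\label{eq:target}
\sum_i\alpha_i-k\lambda\ge(1+\varepsilon)\tau+\varepsilon/N.
\end{equation}
At a query point, first test \eqref{eq:target}, and then test \eqref{eq:dual} for the pair returned by the inner loop. If both hold, abandon this $\tau$. Let $W$ contain all strains returned in all runs.

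The run with $\tau=\OPT_k$ is never abandoned. Indeed, sum the right side of \eqref{eq:oracle} over the $k$ clusters of an optimal solution, some possibly empty, with their strains. The sum is $\sum_i\alpha_i-(1+\varepsilon)\OPT_k$, which exceeds $k\lambda$ whenever \eqref{eq:target} holds. Some summand then exceeds $\lambda$, so the returned pair violates \eqref{eq:dual}.

This run therefore ends after polynomially many steps, and the inequalities it has collected are jointly infeasible \cite[Chapter~6]{GLS}. Hence no point satisfies \eqref{eq:target} together with \eqref{eq:dual} for the pool $W$. Duality gives the claim.
\end{proof}

\subsection{Inner loop: Extracting one strain}

The inner loop must select the reads and the strain together. The coverage of the selected reads may vary by a factor of $n$ along an arm, so a sample of bounded size cannot determine the strain. We use one sample for each order of magnitude of the coverage, and arrange that only three consecutive samples interact.

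\begin{proposition}\label{prop:inner}
For a $d$-armed instance, a pair $(S,u)$ satisfying \eqref{eq:oracle} can be computed deterministically in polynomial time.
\end{proposition}
\begin{proof}
Put $B=\lceil288d/\varepsilon\rceil$, $r=\lceil(32/\varepsilon)^2\rceil$ and $s=4rB$. Let $H$ be the least integer with $B^H>n$.

\emph{Step 1: Plurality votes.} Let $p$ be a distribution on $\Sigma$ and put $\eta=1-\max_\sigma p_\sigma$. Let $\hat\sigma$ be the plurality of $r$ independent samples, and call $\Delta=\max_\sigma p_\sigma-p_{\hat\sigma}$ the \emph{regret}. We claim that
\begin{equation}\label{eq:plur}
\E\Delta\le 8\eta/\sqrt r.
\end{equation}
Let $\hat p$ be the empirical distribution. As $\hat\sigma$ maximizes $\hat p$, we have $\Delta^2\le2\|\hat p-p\|_2^2$. Thus $\E\Delta^2\le2(1-\sum_\sigma p_\sigma^2)/r\le4\eta/r$. If $\eta\ge1/4$, then $\E\Delta\le2\sqrt{\eta/r}\le4\eta/\sqrt r$. If $\eta<1/4$, then $\Delta$ is either $0$ or at least $1/2$, so $\E\Delta\le2\E\Delta^2\le8\eta/r$.

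\emph{Step 2: The dynamic program.} A \emph{candidate} is a strain specified by one list of at most $s$ reads for each arm, with repetitions allowed. Its letter at site $j$ is the plurality of the first $r$ reads that observe $j$ in the list of the arm of $j$. If there are fewer than $r$ such reads, it is a default letter. There are at most $(n+1)^{sd}$ candidates and $(m+1)^d$ cones.

A \emph{plan} consists of
\begin{itemize}
\item cones $J_0\supseteq J_1\supseteq\cdots$, with $J_h=\emptyset$ for $h\ge H$;
\item a candidate $u_h$ for each $h$;
\item for each $h$, a set $S_h$ of at most $dB^{h+1}$ reads $i$ with $\Omega_i\subseteq J_h$ and $\Omega_i\not\subseteq J_{h+1}$.
\end{itemize}
The sets $S_h$ are disjoint; let $S$ be their union. Let $u$ equal $u_h$ on $J_h\setminus J_{h+1}$ and the default letter outside $J_0$. Let $\tilde u_h$ equal $u_{h+2}$ on $J_{h+2}$ and $u$ elsewhere. Define
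\[
\Psi=2d\sum_{h\ge2}B^{h-1}\dist_{J_{h+1}}(u_h,u_{h+1}),\qquad
\mathrm{score}=\sum_h\sum_{i\in S_h}\bigl(\alpha_i-\err_i(\tilde u_h)\bigr)-\Psi.
\]
The restriction of $\tilde u_h$ to $J_h$ depends only on the cones and candidates with indices $h,h+1,h+2$. Given these, the best $S_h$ is found by sorting. A plan of maximum score is therefore found by dynamic programming over $h$, with polynomially many states. We return its pair $(S,u)$.

Suppose that $u$ and $\tilde u_g$ differ at site $j$. Then there is an $h\ge g+2$ with $j\in J_{h+1}$ and $u_h(j)\ne u_{h+1}(j)$. Since $\sum_{g\le h-2}|S_g|\le2dB^{h-1}$, it follows that
\[
\sum_g\sum_{i\in S_g}|\err_i(u)-\err_i(\tilde u_g)|\le\Psi.
\]
Thus every plan satisfies
\begin{equation}\label{eq:score}
\sum_{i\in S}\bigl(\alpha_i-\err_i(u)\bigr)-2\Psi\ \le\ \mathrm{score}\ \le\ \sum_{i\in S}\bigl(\alpha_i-\err_i(u)\bigr).
\end{equation}
Fix $(S^*,v)$ and put $E^*=\sum_{i\in S^*}\err_i(v)$. By the upper bound in \eqref{eq:score}, it suffices to exhibit a plan with score at least $\sum_{i\in S^*}\alpha_i-(1+\varepsilon)E^*$.

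\emph{Step 3: A random plan.} Let $c(j)$ be the number of reads of $S^*$ that observe $j$. This number does not increase along an arm, so $J_h=\{j\mid c(j)\ge B^h\}$ is a cone. Let $S_h$ contain all $i\in S^*$ with $\Omega_i\subseteq J_h$ and $\Omega_i\not\subseteq J_{h+1}$. These sets partition $S^*$. Each read of $S_h$ observes the first site outside $J_{h+1}$ on some arm, so $|S_h|\le dB^{h+1}$.

On each arm, rank the reads of $S^*$ as $1,2,\dots$ by decreasing length of their prefix. Site $j$ is then observed exactly by the ranks $1,\dots,c(j)$. If $J_h$ meets the arm, let $T_h$ be the set of reads with rank in $(B^{h-1},B^{h+1}]$, and draw an infinite sequence of independent uniform members of $T_h$. For $j\in J_h$ on this arm, let $u_h(j)$ be the plurality of the first $r$ members that observe $j$.

At least $B^h/2$ reads have rank in $(B^{h-1},B^h]$, and each of them observes all of $J_h$ on this arm. The expected time until $r$ such draws have occurred is at most $2rB=s/2$. So with probability at least $1/2$ they occur among the first $s$ draws. Use independent sequences for different levels and arms, and condition each sequence on this event. Then $u_h$ agrees on $J_h$ with a candidate, and its values outside $J_h$ do not affect the score. The conditioning at most doubles the expectation of a nonnegative function of one sequence.

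\emph{Step 4: Its expected score.} For $j\in J_h$, let $c_{hj}\ge B^h/2$ count the reads of $T_h$ that observe $j$, and let $e_{hj}$ count those among them that differ from $v(j)$. On each arm a read lies in at most two sets $T_h$, so $\sum_h\sum_{j\in J_h}e_{hj}\le2E^*$.

If $u_h(j)\ne v(j)$, at least half of the votes differ from $v(j)$. By Markov's inequality, this has probability at most $2e_{hj}/c_{hj}\le4e_{hj}/B^h$ before conditioning. Hence
\[
X:=\sum_hB^{h-1}\dist_{J_h}(u_h,v)\quad\text{satisfies}\quad \E X\le16E^*/B.
\]
The triangle inequality gives $\Psi\le4dX$.

A site $j\in J_h\setminus J_{h+1}$ is observed by $c_{hj}$ reads of $T_h$ and by at most $B^{h-1}$ other reads of $S^*$. Let $\Delta_{hj}$ be the regret of its vote. Replacing $v(j)$ by $u_h(j)$ adds at most $c_{hj}\Delta_{hj}$ errors on the former reads, and at most $B^{h-1}\mathbf 1_{\{u_h(j)\ne v(j)\}}$ on the latter. Therefore
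\[
\sum_{i\in S^*}\err_i(u)\le E^*+Y+X,\qquad Y:=\sum_h\sum_{j\in J_h\setminus J_{h+1}}c_{hj}\Delta_{hj}.
\]
Each site occurs at most once in $Y$, and its vote has $\eta\le e_{hj}/c_{hj}$. So \eqref{eq:plur} gives $\E Y\le16E^*/\sqrt r$. By \eqref{eq:score}, the expected score is at least
\[
\sum_{i\in S^*}\alpha_i-\Bigl(1+\frac{16}{\sqrt r}+\frac{16(1+8d)}{B}\Bigr)E^*\ \ge\ \sum_{i\in S^*}\alpha_i-(1+\varepsilon)E^*.\qedhere
\]
\end{proof}

\subsection{Rounding and approximation analysis}

Distances between partially observed reads violate the triangle inequality, so the usual rounding for metric clustering does not apply. Independent sampling from $y$ serves most reads, but may need $k\log n$ draws to serve all of them. We show that the reads missed by $O(k\log\log N)$ draws fall into few classes, and that one extra strain repairs a whole class.

\begin{proposition}\label{prop:round}
Consider a $d$-armed instance and a feasible solution of \eqref{eq:lp} of value $C$, with $|W|\le N^{O(1)}$. Each of the following can be found in polynomial time with probability at least $\varepsilon/8$:
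\begin{enumerate}[(i)]
\item for a given $\delta\in(0,1/2]$, a set of $O(k\log(1/\delta))$ strains with error at most $(1+\varepsilon)(C+\varepsilon\delta|\Omega|)$;
\item a set of $O(k\log\log N)$ strains with error at most $(1+\varepsilon)^2C$.
\end{enumerate}
\end{proposition}
\begin{proof}
Increase $y$ until $y(W)=k$, and put $C_i=\sum_vx_{iv}\err_i(v)$. Draw $tk$ strains independently from $y/k$, where the integer $t$ is chosen below.

For the analysis, let read $i$ accept a drawn strain $v$ with probability $x_{iv}/y_v$. Each draw is accepted with probability $1/k$, so no draw is accepted with probability at most $e^{-t}$. If some draw is accepted, the first such draw has distribution $(x_{iv})_v$. Suppose that the output $V$ contains the sample and always gives read $i$ error at most $D_i$. Then
\begin{equation}\label{eq:sample}
\E\err(V)\le C+e^{-t}\sum_iD_i.
\end{equation}
By Markov's inequality, $\err(V)$ is at most $1+\varepsilon$ times this bound with probability at least $\varepsilon/2$. Taking $D_i=|\Omega_i|$ and $t=\lceil\ln(1/(\varepsilon\delta))\rceil$ proves (i). For (ii), we add strains so that $D_i=O(C_i\log N)$.

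\emph{Step 1: Sketches.} The \emph{scale} of read $i$ is the least integer $q\ge0$ with $2C_i<2^q$. There are $O(\log N)$ scales, and $2^q\le4C_i$ if $q\ge1$. A \emph{sketch} of scale $q\ge1$ is a random set of sites that contains each site independently with probability $2^{-q-2}$. A sketch of scale $0$ contains all sites. Draw $\lceil\log(4n)\rceil$ independent sketches of each scale. For a sketch $P$, let $A_i(P)$ be the set of $v\in W$ that agree with read $i$ on $\Omega_i\cap P$.

The strains with $\err_i(v)\le2C_i$ carry at least half of the weight $(x_{iv})_v$. If $P$ has the scale of $i$, each of them lies outside $A_i(P)$ with probability at most $1/4$. By Markov's inequality and $y_v\ge x_{iv}$, we have $y(A_i(P))\ge1/4$ with probability at least $1/2$. So with probability at least $3/4$, every read has a sketch of its scale with this property. Attach the read to one such sketch, and write $A_i$ for $A_i(P)$.

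A sketch of scale $q\ge1$ misses a given set of more than $2^q\Gamma$ sites with probability at most $e^{-\Gamma/4}$. Apply this to the disagreement set of every read with every other read and with every member of $W$. For a suitable $\Gamma=O(\log N)$, a union bound shows that the following holds with probability at least $3/4$; it is trivial at scale $0$.
\begin{itemize}
\item[$(*)$] Let read $i$ be attached to $P$. If a read or a member of $W$ has no disagreement with read $i$ inside $P$, then it has at most $4\Gamma C_i$ disagreements with read $i$ in total.
\end{itemize}
Both events hold with probability at least $1/2$. Fix such sketches. The sample is drawn independently of them.

\emph{Step 2: Classes.} Fix a sketch $P$ and an arm. Each read attached to $P$ spells a word along its sites in $P$ on this arm. Form the trie of these words. Split the trie into paths by continuing from each internal node to a child with the most leaves below it \cite{ST}. Any other child has at most half of the leaves of its parent. Hence a walk down from the root meets at most $1+\log n$ paths.

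Two reads attached to $P$ belong to the same \emph{class} if, on every arm, their words end on the same path. For a class $\cC$, put $W_\cC=\bigcup_{i\in\cC}A_i$ and $\mu_\cC=y(W_\cC)\ge1/4$. In each trie, the words with which a given strain agrees lie on one walk down from the root. So a strain belongs to $W_\cC$ for at most $(1+\log n)^d$ classes per sketch. Summing over all sketches gives
\begin{equation}\label{eq:mass}
\sum_\cC\mu_\cC=O\bigl(k(\log N)^{d+2}\bigr).
\end{equation}

The \emph{repair strain} of $\cC$ copies, on each arm, a read of $\cC$ with the longest prefix on that arm. Reads of one class do not disagree inside their sketch. By $(*)$, the repair strain has error at most $4d\Gamma C_i$ on each $i\in\cC$.

We output the sample together with the repair strain of every class $\cC$ in which the sample misses $A_i$ for some $i\in\cC$. If the sample meets $A_i$, then read $i$ has error at most $4\Gamma C_i$ by $(*)$. Thus \eqref{eq:sample} holds with $D_i=4d\Gamma C_i$.

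\emph{Step 3: Few classes need repair.} Fix a class $\cC$ with sketch $P$. For $i\in\cC$ and an arm $a$, let $A_i^a$ be the set of $v\in W_\cC$ that agree with read $i$ on the sites of $\Omega_i\cap P$ in arm $a$. Then $A_i=\bigcap_aA_i^a$. For fixed $a$, the sets $A_i^a$ with $i\in\cC$ are nested.

Group the reads of $\cC$ by the vector $(\lfloor8d\,y(A_i^a)\rfloor)_{a\in[d]}$. There are at most $(8d\mu_\cC+1)^d\le(12d\mu_\cC)^d$ groups. Within a group, replacing $A_i^a$ by the smallest such set loses weight at most $1/(8d)$ for each $a$. So the intersection of all $A_i$ in a group has weight at least $1/4-1/8=1/8$, and the sample misses it with probability at most $e^{-t/8}$. The class is therefore repaired with probability at most
\[
\min\bigl\{1,(12d\mu_\cC)^de^{-t/8}\bigr\}\le12d\,\mu_\cC\,e^{-t/(8d)},
\]
where we used $\min\{1,z^d\}\le z$ for $z\ge0$.

By \eqref{eq:mass}, some $t=O(\log\log N)$ makes the expected number of repairs at most $\varepsilon k/4$ and also ensures $4d\Gamma e^{-t}\le\varepsilon$. Then more than $k$ repairs occur with probability at most $\varepsilon/4$, while the error is at most $(1+\varepsilon)^2C$ with probability at least $\varepsilon/2$. Including the choice of the sketches, we obtain at most $(t+1)k$ strains with this error with probability at least $\varepsilon/8$.
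\end{proof}

We now combine the preceding propositions.

\begin{theorem}\label{thm:alg}
Fix $d$ and $\varepsilon>0$. There is a randomized algorithm for $d$-regular instances over any alphabet that performs the following tasks with probability at least $1-1/N$. Its running time is a polynomial whose degree depends only on $d$ and $\varepsilon$.
\begin{enumerate}[(i)]
\item Given $k$, it returns $O(k\log\log N)$ strains with error at most $(1+\varepsilon)\OPT_k$.
\item Given a rational $\delta\in[0,1/2]$, it returns $O(k_\delta\min\{\log(1/\delta),\log\log N\})$ strains with error at most $(1+\varepsilon)\delta|\Omega|$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to reach the factor $1+17\varepsilon$ for $\varepsilon\le1/17$. We may assume $k\le n$, since $\OPT_n=0$. Run Algorithm~\ref{alg:main}. On each piece, repeat the rounding $O(\log N)$ times and keep an outcome that meets the bounds of Proposition~\ref{prop:round}. All pieces succeed with probability at least $1-1/N$.

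For (i), use Proposition~\ref{prop:round}(ii) and put $\tau=\OPT_k$. For (ii), consider first the run with $k=k_\delta$, use the rounding with the smaller bound on the number of strains, and put $\tau=\delta|\Omega|\ge\OPT_k$. There are at most $N$ pieces. By Propositions~\ref{prop:pieces}--\ref{prop:round}, the number of strains is as claimed, and in both cases the error is at most
\[
(1+\varepsilon)^2\bigl((1+\varepsilon)\tau+\varepsilon\bigr)+(1+\varepsilon)\varepsilon\tau\ \le\ (1+9\varepsilon)\tau+4\varepsilon.
\]
If $\tau\ge1/2$, this is at most $(1+17\varepsilon)\tau$. If $\tau<1/2$, it is less than $1$, so the error is $0$.

In (ii) the value $k_\delta$ is unknown. We run all $k\le n$ and return the smallest output with error at most $(1+17\varepsilon)\delta|\Omega|$.
\end{proof}

\section{Matching lower bounds}\label{sec:hard}

The reduction has three stages. We first construct a hard covering problem on words. We then express it by templates in which recombination is of little use. Finally we turn the templates into binary reads. Auxiliary symbols from Section~\ref{sec:alg} are reused with new meanings.

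\subsection{A hard covering problem on words}

We use two published results.
\begin{itemize}[leftmargin=1.5em]
\item There is an $\varepsilon_0>0$ for which it is NP-hard to distinguish $3$-colorable $5$-regular graphs (YES) from $5$-regular graphs in which every $3$-coloring has at least an $\varepsilon_0$ fraction of monochromatic edges (NO) \cite{FHKS}.
\item If a two-prover game with bounded answer sets has value at most $1-\varepsilon_1$, then its $r$-fold parallel repetition has value at most $2^{-c_1r}$. Here $c_1>0$ depends only on $\varepsilon_1$ and the bound on the answer sets \cite{Raz}.
\end{itemize}

Given such a graph on $n_*$ vertices, form a $10$-regular bipartite game. Its left nodes are two copies of each edge, its right nodes are five copies of each vertex, and adjacency is incidence. A label is one of the six ordered pairs of distinct colors. A left label colors the two ends of the edge, and a right label colors the vertex by its first entry. Adjacent nodes must agree on the color of their common vertex.

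In the YES case, extend a proper coloring to a labeling that satisfies all constraints. The six permutations of the colors give six such labelings, which together use each label once at each node. In the NO case, take any labeling and color each vertex by a random one of its copies. Each copy of a monochromatic edge disagrees with one of the two chosen copies of its ends. So the value is at most $1-\varepsilon_0/2$.

Fix an integer $\beta\ge1$ and put $h=32\beta$. Repeat the game $r=O(\log h)$ times, so that its value in the NO case is at most $1/(4h^2)$. The repeated game has $\nu=n_*^{O(r)}$ nodes, degree $\Delta=10^r$, and $Q=6^r$ labels per node. The constraint of a game edge $f=uw$ has the form $\pi_{f,u}(\sigma)=\pi_{f,w}(\sigma')$, with both maps onto $[3]^r$. Let $\cS$ be the set of (node, label) pairs, and put
\[
M=|\cS|=\nu Q,\qquad \gamma=\Delta^{-2}4^{-h},\qquad T=32Q/\gamma.
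\]
In the YES case, the products of the six labelings are the level sets of a map $\chi:\cS\to\mathbb Z_Q$, and each of them satisfies all constraints.

For a game edge $f=uw$ with $u$ on the left, and for $\Theta\subseteq[3]^r$, define the \emph{test}
\[
\{(u,\sigma)\mid\pi_{f,u}(\sigma)\in\Theta\}\ \cup\ \{(w,\sigma)\mid\pi_{f,w}(\sigma)\notin\Theta\}\ \subseteq\ \cS.
\]
Every test is nonempty. In the YES case, $\chi$ takes every value on every test.

A \emph{random packing} $\kappa$ is drawn as follows. Every node chooses an incident game edge uniformly. Each edge chosen by both of its ends contributes one test, with a uniform $\Theta$. All choices are independent. The tests of a packing are pairwise disjoint. Draw an independent packing $\kappa(p)$ for every word $p$ over $\cS$ of length less than $T$. For $a\le T$, a \emph{line} of $\cS^a$ is a set $\{p\}\times e\times\{s\}$, where $p,s$ are words of total length $a-1$ and $e\in\kappa(p)$.

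\begin{proposition}\label{prop:lines}
In the NO case, with probability at least $3/4$, every $F\subseteq\cS^T$ is disjoint from at least $2M^T-Q|F|/\beta$ lines.
\end{proposition}
\begin{proof}
For $F\subseteq\cS$, let $U_\kappa(F)$ count the tests of a random packing that are disjoint from $F$. We claim that
\begin{equation}\label{eq:mgf}
\E\,2^{-U_\kappa(F)}\le2^{-\gamma\nu/8+\gamma|F|/h}.
\end{equation}
This is trivial if $|F|>h\nu/8$. Otherwise, view $F$ as giving each node a list of labels. At most $\nu/8$ lists are longer than $h$, and their nodes touch at most a quarter of the $\nu\Delta/2$ game edges. At most another quarter of the edges have two lists of length at most $h$ with intersecting projections. Indeed, choosing a random label from each nonempty list satisfies each such edge with probability at least $h^{-2}$.

At least $\nu\Delta/4$ edges remain. By K\"onig's edge coloring theorem, they contain a matching of size at least $\nu/4$. Independently, each edge of this matching contributes a test disjoint from $F$ with probability at least $\Delta^{-2}4^{-h}=\gamma$. The expectation is thus at most $(1-\gamma/2)^{\nu/4}\le2^{-\gamma\nu/8}$, which proves \eqref{eq:mgf}.

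For $F\subseteq\cS^a$, let $U_a(F)$ count the lines disjoint from $F$, and define
\[
\Phi_a=\sum_{F\subseteq\cS^a}2^{-U_a(F)-a\gamma|F|/h},\qquad\text{so that }\Phi_0=2.
\]
For $z\in\cS$ and $p\in\cS^{a-1}$, put $F^z=\{p'\mid p'z\in F\}$ and $F_p=\{z'\mid pz'\in F\}$. Then
\[
U_a(F)=\sum_{z\in\cS}U_{a-1}(F^z)+\sum_{p\in\cS^{a-1}}U_{\kappa(p)}(F_p).
\]
Condition on the packings of words shorter than $a-1$, which determine $U_{a-1}$. Apply \eqref{eq:mgf} to each $p$, and sum over the sets $F^z$, which range independently over the subsets of $\cS^{a-1}$. This bounds the conditional expectation of $\Phi_a$ by $\Phi_{a-1}^M\,2^{-\gamma M^a/(8Q)}$.

By Markov's inequality, $\Phi_a$ exceeds $2^{a+2}$ times this bound with probability at most $2^{-a-2}$. So with probability at least $3/4$,
\[
\frac{\log\Phi_a}{M^a}\le\frac{\log\Phi_{a-1}}{M^{a-1}}-\frac{\gamma}{8Q}+\frac{a+2}{M^a}\qquad\text{for all }a\in[T].
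\]
Since $M\ge6$, the last terms sum to at most $1$. Hence $M^{-T}\log\Phi_T\le2-T\gamma/(8Q)=-2$. Every summand of $\Phi_T$ is then at most $2^{-2M^T}$. As $T\gamma/h=Q/\beta$, this is the claim.
\end{proof}

\subsection{Templates that limit recombination}

Put
\[
G=20\beta T,\qquad L=G^2T,\qquad k=M^L/Q,\qquad n_0=LM^L.
\]
Note that $G,L\le2^{O(\beta)}$. Divide the positions $1,\dots,L$ into $G^2$ consecutive \emph{groups} of size $T$. For $p\in\cS^{a-1}$, let $\kappa_a(p)=\kappa(p')$, where $p'$ is the part of $p$ in the group of position $a$. For a word $w$ of length at least $a$, let $\phi_a(w)$ be the test of $\kappa_a(w_1\cdots w_{a-1})$ that contains $w_a$, or $\bot$ if there is none.

A \emph{symbolic strain} assigns a value to each of the fields
\begin{equation}\label{eq:fields}
X_1,\dots,X_L,\quad Z_1,\dots,Z_{G^2},\quad Y'_1,Y_1,\dots,Y'_L,Y_L.
\end{equation}
The strain of a word $w\in\cS^L$ has $X_b=Y_b=w_b$ and $Y'_b=\phi_b(w)$, and its field $Z_g$ is the restriction of $w$ to group $g$. A general symbolic strain need not come from a word.

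A \emph{template} is a tuple $(a,p,e,s)$ with $a\in[L]$, $p\in\cS^{a-1}$, $e\in\kappa_a(p)$ and $s=(s_{a+1},\dots,s_L)\in\cS^{L-a}$. Its line is $\{p\}\times e\times\{s\}$, and its group is the group $g$ of $a$. It prescribes
\[
X_b=s_b\ \ (b>a),\qquad Y_b=p_b,\ \ Y'_b=\phi_b(p)\ \ (b<a),\qquad Y'_a=e.
\]
For every $g'\ne g$, it also prescribes that $Z_{g'}$ is the restriction of $p$ or $s$ to group $g'$. There are at most $n_0$ templates. The prescribed fields together with $Z_g$ form an interval in the order \eqref{eq:fields}. In the gapless instances, the hole at $Z_g$ will be filled by sequencing errors.

Let $\rho$ be a permutation of $[G^2]$ with no monotone subsequence longer than $G$. For example, take $G$ decreasing runs of length $G$, arranged in increasing order.

\begin{proposition}\label{prop:templates}
\begin{enumerate}[(i)]
\item In the YES case, there are $k$ symbolic strains such that each template agrees with one of them in all prescribed fields.
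\item Suppose that the conclusion of Proposition~\ref{prop:lines} holds. Assign some templates to at most $\beta k$ symbolic strains, so that each assigned template agrees with its strain in all prescribed $X$, $Y$ and $Y'$ fields. Assume also one of the following:
\begin{enumerate}[(A)]
\item each assigned template disagrees with its strain in fewer than $G$ prescribed $Z$ fields;
\item each assigned template of group $g$ agrees with its strain in all $Z_{g'}$ with $\rho(g')<\rho(g)$.
\end{enumerate}
Then at least $G^2M^L/2$ templates are unassigned.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Take the strains of the $k$ words $w$ with $\sum_b\chi(w_b)=0$. Since $\chi$ takes every value on every test, the line of each template contains such a word. The template agrees with the strain of that word.

(ii): Fix one strain. Call a group \emph{active} if one of its templates is assigned to this strain. Call an active group $g$ \emph{straight} if the strain has an assigned template in an earlier group and one in a later group, both of which agree with it in $Z_g$.

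At most $2G$ active groups are not straight. Under (A), take one assigned template from the first active group and one from the last. Every other active group is straight unless one of these two templates disagrees in its $Z$ field. This leaves at most $2+2(G-1)$ exceptions. Under (B), an active group is straight if active groups with larger $\rho$ occur on both sides of it. The active groups with no such group on the left form an increasing subsequence of $\rho$, and those with none on the right form a decreasing one. This again leaves at most $2G$ exceptions.

Let $g$ be straight. Let $s'$ be the suffix of the earlier template and $p'$ the prefix of the later one. On group $g$ both equal the field $Z_g$ of the strain. So there is a word $w\in\cS^L$ that equals $p'$ up to the end of group $g$ and equals $s'$ from the start of group $g$. Consider any template $(a,p,e,s)$ of group $g$ that is assigned to the strain. The $Y$ fields give $p=w_1\cdots w_{a-1}$, and the $X$ fields give $s=w_{a+1}\cdots w_L$. The field $Y'_a$ gives $e=\phi_a(p')$, so $w_a\in e$. Thus the lines of all these templates contain the same word $w$.

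For each group $g$, let $F_g$ contain one such word for each strain for which $g$ is straight. Then $|F_g|\le\beta k$. For each of the $M^{L-T}$ choices of the letters outside group $g$, the templates of group $g$ form a copy of the lines of $\cS^T$. Sum Proposition~\ref{prop:lines} over these copies. It shows that at least $2M^L-Q|F_g|/\beta\ge M^L$ templates of group $g$ have lines disjoint from $F_g$.

Over all groups this gives at least $G^2M^L$ templates. Each of them can be assigned only to a strain for which its group is active but not straight. The fields of a strain determine at most one assigned template for each position $a$. So at most $\beta k\cdot2G\cdot T\le G^2M^L/2$ of these templates are assigned.
\end{proof}

\subsection{Encoding by binary reads}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following statements hold for binary gapless reads of equal length. Here an algorithm means a randomized polynomial-time algorithm with success probability at least $2/3$.
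\begin{enumerate}[(i)]
\item Fix a rational $\delta\in(0,c]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm finds at most $c\,k_\delta\log(1/\delta)$ strains with error at most $2\delta|\Omega|$.
\item Unless $\mathrm{NP}$ has bounded-error randomized quasi-polynomial-time algorithms, no algorithm, given $\delta$, finds at most $c\,k_\delta\log\log N$ strains with error at most $2\delta|\Omega|$.
\item For every integer $\beta\ge1$ there is a $c_\beta>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm, given $k$, finds at most $\beta k$ strains with error at most $N^{c_\beta}\OPT_k$.
\end{enumerate}
Moreover, (ii) holds with $\delta=0$ for binary paired-end reads whose mates have a common length $\ell$, with gaps at least $\ell$ and spans at most $6\ell$.
\end{theorem}
\begin{proof}
In the NO case we assume the conclusion of Proposition~\ref{prop:lines}, which fails with probability at most $1/4$. That conclusion implies that templates exist, so the reduction may answer YES if there are none.

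The relevant field values are the elements of $\cS$ and $\cS^T$, the tests that were drawn, and $\bot$. Encode them by a Hadamard code of length $\lambda\le M^{O(T)}$. Distinct codewords differ in exactly half of their positions. Each field becomes a segment of sites whose length is a multiple of $\lambda$, and a value is written by repeating its codeword. Decode an arbitrary binary strain to a symbolic strain by taking the nearest value in each segment. If a read shows a value different from the decoded one, then it differs from the binary strain in at least a quarter of the segment.

In all constructions below, the $Y$ and $Y'$ segments have a common length $b$, and the $X$ segments have length $2b$. The $X$, $Y$ and $Y'$ fields prescribed by a template then occupy $2(L-a)b+(2a-1)b=(2L-1)b$ sites, independently of $a$.

\emph{Construction 1.} Arrange the segments in the order \eqref{eq:fields}. Give each $Z$ segment length $\lambda$, and put $b=G\lambda$. Each template gives one read, which shows the prescribed values and shows $\bot$ in the $Z$ field of its own group. These reads are gapless and have a common length of at most $3LG\lambda$. Put $\tau=n_0\lambda/2$. In the YES case, Proposition~\ref{prop:templates}(i) gives $\OPT_k\le\tau$.

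In the NO case, take any $\beta k$ binary strains. Assign a template to the decoding of a strain nearest to its read if the read has error less than $G\lambda/4$. This assignment satisfies the hypotheses of Proposition~\ref{prop:templates}(ii) with (A). Therefore
\[
\OPT_{\beta k}\ge\frac{G^2M^L}{2}\cdot\frac{G\lambda}{4}=\frac{G}{4T}\,\tau\ge5\tau.
\]

Choose an absolute integer $C$ with $6LG\le2^{C\beta}$ for all $\beta$, and let $0<\delta\le2^{-C\beta}$. Since $|\Omega|\le6LG\tau$, we have $\delta|\Omega|\le\tau$. Between $X_L$ and $Z_1$, insert sites at which every read shows $0$, until $\delta|\Omega|\ge\tau$. This changes no value $\OPT_j$. Each new site adds at most $n_0\le\tau$ to $\delta|\Omega|$, so in the end $\tau\le\delta|\Omega|\le2\tau$. We obtain an instance with $N\le n_*^{2^{O(\beta)}}/\delta$ such that
\begin{equation}\label{eq:gap}
\text{YES}\ \Longrightarrow\ k_\delta\le k,\qquad\qquad \text{NO}\ \Longrightarrow\ k_{2\delta}>\beta k.
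\end{equation}
Suppose that an algorithm finds at most $\beta k_\delta$ strains with error at most $2\delta|\Omega|$. Answer YES exactly when it returns at most $\beta k$ strains with this error. This happens with probability at least $2/3$ in the YES case and at most $1/4$ in the NO case.

For (i), take $\beta=\lfloor\log(1/\delta)/C\rfloor$. If $c$ is small enough, then $\beta\ge\max\{1,c\log(1/\delta)\}$, and the reduction takes polynomial time. For (ii), take $\beta=\lceil\log\log n_*\rceil$ and $\delta=2^{-C\beta}$. Then $\log N\le(\log n_*)^{O(1)}$. So the reduction takes quasi-polynomial time, and $c\log\log N\le\beta$ if $c$ is small enough.

\emph{Construction 2.} For (iii), keep the order and the displayed values, insert no extra sites, and change the lengths. Put $A=4n_0^2$ and $b=A^{G^2}\lambda$. Give $Z_g$ length $bA^{-\rho(g)}$, and include $A^{\rho(g)}$ copies of the read of each template of group $g$. In the YES case the copies of one read cost at most $b/2$ together, so $\OPT_k\le\tau':=n_0b/2$.

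In the NO case, take any $\beta k$ binary strains. By Proposition~\ref{prop:templates}(ii) with (B), some template, say of group $g$, disagrees with the decoding of every strain in a prescribed $X$, $Y$ or $Y'$ field or in a field $Z_{g'}$ with $\rho(g')<\rho(g)$. Such a segment has length at least $bA^{1-\rho(g)}$. So the copies of this read cost at least $Ab/4=2n_0\tau'$. For fixed $\beta$ we have $N\le n_0^{O(G^2)}$, which is polynomial in $n_*$. Hence $N^{c_\beta}\le n_0$ for some $c_\beta>0$, and (iii) follows.

\emph{Construction 3.} For paired-end reads, put $b=\lambda$ and $\ell=(2L-1)\lambda$, and give each $Z$ segment length $\lambda$. List the $X$, $Y'$ and $Y$ segments as in \eqref{eq:fields}, then $2\ell$ padding sites, and then the $Z$ segments by increasing $\rho$. The first mate of a template of group $g$ shows its prescribed $X$, $Y$ and $Y'$ fields. The second mate covers the $\ell$ sites immediately before $Z_g$. It shows $0$ on the padding and the prescribed values in all $Z_{g'}$ with $\rho(g')<\rho(g)$; these fit because $G^2\lambda\le\ell$.

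Both mates have length $\ell$, the gap is at least $\ell$, and $m\le6\ell$. By Proposition~\ref{prop:templates} with (B), \eqref{eq:gap} holds with $\delta=0$. Choosing $\beta$ as in (ii) completes the proof.
\end{proof}

\section{Application to viral quasispecies analysis}\label{sec:app}

We now check which sequencing layouts are regular. A \emph{run} of a read is a maximal interval of observed sites, a \emph{gap} is the interval between two consecutive runs, and the \emph{span} is the length of the smallest interval containing the read.

\begin{proposition}\label{prop:layouts}
\begin{enumerate}[(i)]
\item If all runs and gaps have length at least $\ell$ and all spans are at most $\Lambda\ell$, for integers $\ell$ and $\Lambda$, then the instance is $(\Lambda+1)$-regular.
\item Gapless reads that share a site form a $2$-regular instance, whatever their lengths.
\item Deleting sites preserves $d$-regularity.
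\end{enumerate}
\end{proposition}
\begin{proof}
(i): Cut the sites into blocks of length $\ell$, the last possibly shorter. A read lies within $\Lambda+1$ consecutive blocks. No run or gap fits strictly inside a block, so the read meets each block in a prefix or a suffix.

(ii): Cut once, just after the common site.

(iii): A prefix or suffix of a block remains one after sites are deleted.
\end{proof}

Theorem~\ref{thm:alg} therefore covers single-end reads of comparable lengths, and paired-end reads with comparable mate and gap lengths. It still applies after non-variant sites are removed, as is done in \cite{ZL}. The instances of Theorem~\ref{thm:hard} are $2$-regular or $7$-regular, so the upper and lower bounds concern the same class.

Suppose that a sample contains $\bar k$ strains and that the reads contain at most $\delta|\Omega|$ substitution errors. Then $k_\delta\le\bar k$. Without knowing $\bar k$, the algorithm explains the reads up to error rate $(1+\varepsilon)\delta$ with $O(\bar k\log(1/\delta))$ strains. This number does not grow with the sequencing depth, the genome length or the imbalance of the strain frequencies.

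\begin{remark}
Gapless reads whose lengths vary by a factor $\Lambda$ split into $O(\log(2\Lambda))$ length classes, each of which is $3$-regular. Applying Proposition~\ref{prop:pieces} to each class shows that Theorem~\ref{thm:alg} holds for all gapless instances, with an extra factor $O(\log(2\Lambda))$ in the number of strains.
\end{remark}

\begin{remark}
The guarantees concern fit and parsimony. They do not assert recovery of the true strains, which short reads need not determine. The inner loop takes time $N^{O(d^2/\varepsilon^3)}$, so the algorithm is not proposed as a practical replacement for LCMC.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have determined how closely the latent dimension of categorical matrix completion can be approximated in polynomial time on regular read layouts, when a small slack in the error is allowed. A factor $O(\min\{\log(1/\delta),\log\log N\})$ is achievable, and under standard assumptions neither term can be improved by more than a constant. The exact matching algorithm for error-free gapless reads thus has no extension to noisy reads with a factor bounded independently of the error rate.

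Two questions remain. The first is whether the dependence on the ratio of read lengths can be removed for general gapless reads. The second is whether a fast heuristic such as the inner iteration of \cite{ZL} can meet \eqref{eq:oracle} under a stochastic error model. The rest of the algorithm uses the inner loop only through that inequality.

\end{document}
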